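# Chain graphs and the cost of normalizing

Claude

*Autonomous unpublished manuscript*

## Abstract

In directed or undirected networks with bounded domains and bounded treewidth, inference takes polynomial time with an exponent that depends on neither bound. This paper shows that chain graphs do not inherit this property, assuming the strong exponential time hypothesis. Take an undirected chain of $k$-valued variables with positive potentials, give each variable one independent parent, and let $L$ be the input length in bits. For fixed $k\ge3$, the hypothesis rules out estimating a posterior to within $1/3$ in time $O(L^{k-1-\delta})$, for any $\delta>0$. A matching algorithm attains relative error $\epsilon$ in time $L^{k-1}\,\mathrm{polylog}(L/\epsilon)$. The algorithm is polynomial in $L$ and $\log(1/\epsilon)$ whenever domains are bounded, undirected potentials are positive, and the treewidth is bounded once the normalizing terms are ignored. For binary variables and width $w$, the best exponent of $L$ is $\Theta(2^w)$ under the same hypothesis. The algorithm is then extended with plates to learning such undirected networks from complete data under independent finite priors.

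## 1 Introduction

Much of the appeal of a probabilistic network is that its shape tells us what inference will cost. Messages can be passed along a tree (Pearl, 1988), and the method extends to any network of small treewidth (Lauritzen & Spiegelhalter, 1988). For this purpose it matters little whether the arcs are directed or undirected.

Chain graphs have arcs of both kinds (Lauritzen & Wermuth, 1989; Frydenberg, 1990). Buntine (1995) builds them hierarchically, from directed and undirected networks joined by a master graph, so that their properties can be obtained from those of the parts. He proposes that algorithms then be derived by standard methods, although he makes no claim about running time. It is natural to ask whether the cost of inference is also inherited from the parts.

The obstacle is that each undirected part has a normalizing term, which depends on all its parents at once. The standard algorithm moralizes the graph, joining those parents into a clique, and is exponential in their number (Cowell, Dawid, Lauritzen, & Spiegelhalter, 1999). Sampling methods can avoid evaluating the term (Murray, Ghahramani, & MacKay, 2006), but come with no general polynomial bound.

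In this paper, I determine the cost of the normalizing term on the simplest graphs where it matters, called combs. A comb is a tree, as are its parts and its master graph. For $k$-valued variables, $k\ge3$, the best exponent of the input length is exactly $k-1$ under the strong exponential time hypothesis. For a thickened comb of width $w$ it is exactly $k^w-1$. The upper bound assumes positive undirected potentials. It comes from an algorithm that handles every such chain graph with bounded domains and bounded width before moralization, in time polynomial in the input length and the number of digits requested. Theorems 2 and 4 are the main results. I know of no earlier polynomial algorithm for these graphs, and no earlier lower bound on the exponent.

The closest earlier algorithms concern maximization. De Campos (2011) and Mauá, de Campos, and Zaffalon (2012) propagate lists of vectors and thin them on a logarithmic grid, in time polynomial in $1/\epsilon$. I use the same kind of grid, but preserve moments within each cell by Carathéodory's theorem, as Litterer and Lyons (2012) do in numerical integration. This gives the dependence on $\log(1/\epsilon)$. Tracking a distribution of messages goes back at least to Blackwell (1957). The lower bound uses the hardness of subset sum (Abboud, Bringmann, Hermelin, & Shabtay, 2019). A doubly exponential dependence on treewidth is also known for formulas with alternating quantifiers (Lampis & Mitsou, 2017).

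Sections 2 and 3 set out the models. Hard examples are constructed in Section 4. Messages for chain graphs are introduced in Section 5 and turned into an algorithm in Section 6. Section 7 treats learning with plates.

## 2 Directed and undirected networks

All variables have finite domains. A *table* on a set of variables, its *scope*, lists a nonnegative rational number for each of their joint values. Numerators and denominators are written in binary. A directed network is a product of conditional probability tables. An undirected network is a product of tables divided by one constant.

**Definition 1** *Given a collection of tables, join two variables whenever they share a scope. The* width *of the collection is the treewidth of this graph.*

Suppose the domains have at most $k$ values and the width is at most $w$, with $k$ and $w$ fixed. After denominators are cleared, variable elimination on an input of $L$ bits uses $O(L)$ operations on integers of $O(L)$ bits. So exact inference in either kind of network takes time $L^2\,\mathrm{polylog}(L)$. Only the constant factor depends on $k$ and $w$.

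## 3 Chain graphs

A chain graph has directed and undirected arcs, and no cycle that contains a directed arc and follows all its directed arcs forwards. Its *chain components* are the connected components left when the directed arcs are removed. Its distribution is

$$p(X)=\prod_U p(U\mid parents(U)), \tag{1}$$

where $U$ ranges over the chain components.

A component with one variable has a conditional probability table. Zeros are allowed there, so the variable may be deterministic. A larger component is called *undirected*, and has the form

$$p(U\mid parents(U))=\frac{\prod_j f_j}{Z_U(parents(U))},\qquad Z_U=\sum_{U}\prod_j f_j . \tag{2}$$

The *potentials* $f_j$ are strictly positive tables whose scopes cover $U$. Each scope consists of a clique of $U$ and some common parents of that clique. This placement of positivity follows Buntine (1995), who writes $1/Z_U$ as one more factor.

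**Definition 2** *An* inference problem *consists of a chain graph, its conditional tables and potentials, evidence $e$ giving values to some variables with $p(e)>0$, and a value $q$ of one variable. The answer is $p(q\mid e)$. The input length in bits is $L$. The* width *is that of the conditional tables and potentials. The terms $Z_U$ are not listed in the input and do not count toward the width.*

**Definition 3** *A* comb *is an undirected path $x_0-x_1-\cdots-x_n$ together with root nodes $a_i\to x_i$. It has a prior $p(a_i)$ and a potential $f_i(x_i,a_i)$ for each $i$, and one potential on each undirected arc. In a* comb of thickness $w$, *each $x_i$ is a clique of $w$ variables, called a* layer, *all with parent $a_i$. There is one potential $f_i(x_i,a_i)$ for each layer. Corresponding variables of successive layers are joined by an arc carrying its own potential.*

A comb is thus a linear-chain conditional random field with independent random inputs. In Buntine's decomposition its parts are a path and some single nodes, and its master graph is a star.

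A comb of thickness $w$ has width $w$. To see this, use the bags $x_i\cup\{a_i\}$, and move between layers by replacing one variable at a time. Its moral graph, however, has a clique on all the $a_i$.

## 4 Examples of hard chain graphs

The strong exponential time hypothesis, SETH, states that for every $\eta>0$ there is a clause length for which satisfiability on $n$ variables cannot be decided in time $O(2^{(1-\eta)n})$. Subset sum asks whether some subset of $n$ given positive integers adds up to a target $T$.

**Theorem 1** (Abboud et al., 2019) *Assume SETH. For every $\eta>0$ there is an $\eta'>0$ such that subset sum cannot be solved in time $O(T^{1-\eta}2^{\eta'n})$.*

### 4.1 Combs

The idea is to make the posterior of the parents proportional to $1/Z$, and to make $Z$ small only when many equations hold together. For an integer vector $\sigma$, let $\hat\sigma$ be $\sigma$ with one coordinate appended so that the coordinates add to zero.

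**Lemma 1** *Let $k\ge2$, $w\ge1$, $K=k^w$ and $n\ge4$. Let $\sigma_1,\dots,\sigma_n,\tau\in\{0,\dots,H\}^{K-1}$, with every $\sigma_i$ nonzero. In time $H(nK)^{O(1)}$ one can construct evidence $e$ and a comb of thickness $w$, with $k$-valued variables in its layers and binary parents, for which*

- *$p(a_0=0\mid e)\ge 1-2^{1-n}$ if $\tau$ is the sum of a subset of the $\sigma_i$, and*
- *$p(a_0=0\mid e)\le 2^{-n}$ otherwise.*

**Proof** Number the joint values of a layer $z=1,\dots,K$. Put

$$\Lambda=2^{3n+K},\qquad \gamma=(2^K\Lambda^{KH})^{-(n+1)} .$$

An arc between layers has potential $1$ when its ends agree and $\gamma$ otherwise. The other potentials are

$$f_0(z,a_0)=\Lambda^{-(1-a_0)\hat\tau(z)},\qquad f_i(z,a_i)=\Lambda^{a_i\hat\sigma_i(z)}\quad(i\ge1).$$

Take the priors

$$p(a_0)\propto \frac{2^{-na_0}}{f_0(1,a_0)},\qquad p(a_i)\propto\frac1{f_i(1,a_i)}\quad(i\ge1).$$

Every numerator and denominator is a power of two, or one more than a power of two. So the input can be written in the stated time.

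The evidence sets every layer to the value $1$. The priors cancel the numerator in Equation (2), leaving

$$p(a\mid e)\propto 2^{-na_0}/Z(a). \tag{3}$$

Define the integer vector

$$E(a)=\sum_{i\ge1}a_i\hat\sigma_i-(1-a_0)\hat\tau .$$

The configurations in which all layers agree contribute $\sum_z\Lambda^{E_z(a)}$ to $Z(a)$. There are at most $K^{n+1}$ others, each of weight at most $\gamma\Lambda^{KH(n+1)}$, so together these contribute at most $1$. The coordinates of $E(a)$ add to zero, so one of them is at least $1$ unless all vanish. Hence

$$K\le Z(a)\le K+1\ \text{ if }E(a)=0,\qquad Z(a)\ge\Lambda\ \text{ otherwise.}$$

Let $W_0$ and $W_1$ be the totals of the right side of (3) over $a_0=0$ and $a_0=1$. Note that $2^n/\Lambda\le2^{-2n}/(K+1)$. When $a_0=1$, the vector $E(a)$ vanishes exactly when all the other $a_i$ do. Therefore

$$\frac{2^{-n}}{K+1}\le W_1\le 2^{-n}\Big(\frac1K+\frac{2^n}{\Lambda}\Big)\le\frac{2^{1-n}}{K+1}.$$

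If $\tau$ is a subset sum, then $W_0\ge1/(K+1)$. If it is not, then $W_0\le2^{-2n}/(K+1)$. Both bounds on $W_0/(W_0+W_1)$ follow. □

Since $n\ge4$, an estimate with additive error $1/3$ tells the two cases apart.

**Theorem 2** *Consider estimating $p(q\mid e)$ with additive error $1/3$ in combs of thickness $w$ whose variables have at most $k$ values.*

*(a) Fix $k$ and $w$ with $k^w\ge3$, and let $\delta>0$. Under SETH this cannot be done in time $O(L^{k^w-1-\delta})$.*

*(b) The problem is NP-hard when $w=1$ and $k$ is part of the input. It is also NP-hard when $k=2$ and $w=O(\log L)$.*

**Proof** For (a), put $d=k^w-1\ge2$. We may assume $\delta<1$. Take an instance of subset sum with $n\ge4$ integers, all at most $T$. The reduction uses the familiar device of splitting integers into digits and guessing the carries.

Let $R$ be the least integer with $R^d>T$. Let $\sigma_i$ be the vector of the $d$ digits of the $i$th integer in base $R$. A subset adds to $T$ exactly when its vectors add to some

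$$\tau\in\{0,\dots,nR-1\}^d\quad\text{with}\quad\sum_z\tau(z)R^{z-1}=T.$$

Each coordinate of such a $\tau$ is determined modulo $R$ by the earlier ones. So there are at most $n^d$ candidates, and they are easily listed.

Apply Lemma 1 to each candidate, with $H=nR$. Each comb has $L\le Rn^{O(1)}$. Since $d-\delta>1$, the total time, including construction, would be

$$R^{d-\delta}n^{O(1)}\le T^{1-\delta/d}n^{O(1)}.$$

This contradicts Theorem 1.

For (b), reduce from exact cover, which is NP-complete (Karp, 1972). Let the $\sigma_i$ be the incidence vectors of the given nonempty subsets of a $d$-element set, and let $\tau$ be all ones. Apply Lemma 1 with $H=1$, $w=1$ and $k=d+1$. For the binary case take $w=\lceil\log_2(d+1)\rceil$ and pad all vectors with zeros. □

The reduction in (a) makes polynomially many calls. It therefore excludes bounded-error randomized algorithms too, if the conclusion of Theorem 1 holds for them.

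### 4.2 Deterministic nodes

The combs above have long table entries. Section 6 shows that hard combs must have them when $k$ and $w$ are fixed. With deterministic nodes and one more unit of width, small entries suffice.

**Theorem 3** *Fix $k$ and $w$ with $k^w\ge3$, and let $\delta>0$. Consider chain graphs with $\nu$ nodes, $O(\nu)$ tables, at most $k$ values per variable and width at most $w+1$, whose entries all lie in $\{0,\frac14,\frac12,\frac34,1,2\}$. Under SETH, their posteriors cannot be estimated with additive error $1/3$ in time $O(\nu^{k^w-1-\delta})$.*

**Proof** Modify Lemma 1 to use a single layer $x$. Attach one dummy neighbor to a variable of $x$ by a potential of ones, so that the component is undirected even when $w=1$. Make the $a_i$ fair coins.

Write each $f_i(x,a_i)$ as a product of $KH(3n+K)$ tables $f_{it}$ with entries in $\{\frac12,1,2\}$. For each of these add a deterministic copy $a_{it}$ of $a_i$. Make it a parent of the layer, with potential $f_{it}(x,a_{it})$. Also give $a_{it}$ a binary child that equals $1$ with probability $1/(2f_{it}(1,a_{it}))$. Finally, give $a_0$ another $n$ binary children, each equal to $1$ with probability $2^{-a_0}$.

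The evidence sets $x$ and all these binary children to $1$. Equation (3) then holds with $Z(a)=\sum_z\Lambda^{E_z(a)}$, so the bounds of Lemma 1 still apply. Deleting the layer leaves a forest, so the width is at most $w+1$. There are $Hn^{O(1)}$ nodes, and the proof of Theorem 2(a) goes through. □

## 5 Messages

The normalizing terms can be written as one sum over a second copy of the variables in undirected components. Call this copy $y$ the *shadow*, and write $x$ for a joint value of the original variables.

Let table $j$ have scope $C_j$ and length $\ell_j$ bits. Let $g_j(x)$ be its entry at $x$, replaced by zero if $x$ contradicts the evidence on $C_j$. If the table is a potential of $U$, put $S_j=C_j\cap U$. Let $h_j(x,y)$ be its entry when $S_j$ is read from $y$ and the rest of its scope from $x$. For a conditional table put $S_j=\emptyset$ and $h_j=1$. Equations (1) and (2) give

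$$p(e)=\sum_x\frac{\prod_j g_j(x)}{\sum_y\prod_j h_j(x,y)}. \tag{4}$$

**Definition 4** *Let $A$ be a set of tables. Its* boundary *$B(A)$ is the union of the sets $C_i\cap C_j$ with $i\in A$ and $j\notin A$. Its* shadow boundary *$S(A)$ is the corresponding union of the sets $S_i\cap S_j$. A* message *for $A$ is a list of triples $(\omega,\beta,v)$. Here $\omega>0$ is a weight, $\beta$ is a joint value of $B(A)$, and $v$ is a positive vector indexed by the joint values of $S(A)$.*

Suppose the tables are partitioned into sets $A_1,A_2,\dots$, each with a message. The *value* of these messages is

$$V=\sum\frac{\prod_i\omega_i}{\sum_y\prod_i v_i(y)}. \tag{5}$$

The outer sum chooses one triple from each message so that the $\beta_i$ agree on shared variables. The inner sum is over the joint values of $\bigcup_iS(A_i)$.

The *initial message* for $\{j\}$ has one triple for each value $x$ of $C_j$ with $g_j(x)>0$. Its weight is $g_j(x)$, its $\beta$ is the restriction of $x$, and its vector is $h_j(x,\cdot)$ summed over $S_j-S(\{j\})$.

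The *merge* of the messages for $A$ and $A'$ has one triple for each agreeing pair of triples. Multiply the two weights, restrict the combined $\beta$ to $B(A\cup A')$, and sum the product of the two vectors over the variables outside $S(A\cup A')$.

**Lemma 2** *The initial messages have value $p(e)$, and merging preserves the value. Suppose one message is altered so that, for each $\beta$ and each positive vector $c$, the sum*

$$\sum\frac{\omega}{\langle c,v\rangle} \tag{6}$$

*over its triples with that $\beta$ changes by a factor within $\exp(\pm\eta)$. Then so does $V$.*

**Proof** Agreeing choices of initial triples correspond to the nonzero terms of Equation (4). A variable dropped from a boundary in a merge lies in the boundary of no other part, and likewise for shadow boundaries. So a merge only regroups Equation (5).

For the last claim, fix the triples chosen from all the other messages. The denominator in (5) becomes $\langle c,v\rangle$ for a positive vector $c$. Hence $V$ is a nonnegative combination of sums of the form (6). □

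Merging multiplies the lengths of the lists. The next lemma shortens a list without knowing $c$. Numbers are held in floating point, with $b$ significant bits and an integer exponent.

**Lemma 3** *Fix $K$. Take $m$ pairs $(\omega,v)$, where each $v$ has $K$ positive coordinates whose ratios are at most $2^r$, with $r\ge1$. One can replace them by $O((rb)^{K-1})$ pairs so that*

- *for every positive $c$, the sum (6) changes by a factor $\exp(\pm O(m2^{-b}))$, and*
- *each new vector is a multiple of an old one, up to a factor $\exp(\pm O(2^{-b}))$ in each coordinate.*

*This takes time $m\,b^{O(1)}$, provided $m$ and the exponents have $O(b)$ bits.*

**Proof** Divide both $\omega$ and $v$ by $v(1)$, which leaves (6) unchanged, and round. Write $v(z)=2^{\mu_z}u_z$, with $\mu_z$ an integer and $1\le u_z<2$. Group the pairs into *cells* by the vector $\mu$. There are $O(r^{K-1})$ cells, and always $u_1=1$.

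Fix a cell and a positive $c$, and put $D=\frac32\sum_zc(z)2^{\mu_z}$. Then

$$\langle c,v\rangle=D(1+s),$$

where $s$ is a fixed weighted average of the numbers $\frac23u_z-1$. Thus $s$ is an affine function of $u$, and $|s|\le\frac13$. The geometric series gives

$$\frac1D\sum_{i<b}(-s)^i=\frac{1-(-s)^b}{\langle c,v\rangle}. \tag{7}$$

So throughout the cell, $1/\langle c,v\rangle$ is within relative error $3^{-b}$ of a polynomial of degree less than $b$ in $u_2,\dots,u_K$. There are $M\le b^{K-1}$ monomials of such degree.

Insert the pairs into their cells one at a time. Whenever a cell holds $M+1$ pairs, find integers $\lambda_i$, not all zero, such that

$$\sum_i\lambda_iP(u^{(i)})=0$$

for each of these monomials $P$. The constant monomial gives $\sum_i\lambda_i=0$, so some $\lambda_i$ is positive. Choose $i_0$ to minimize $\omega_i/\lambda_i$ among those $i$, and set

$$\omega_i'=\omega_i-\lambda_i\,\omega_{i_0}/\lambda_{i_0}.$$

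These weights are nonnegative and $\omega'_{i_0}=0$. The weighted sum of the left side of (7) is unchanged, for every $c$. Because both old and new weights are nonnegative, (6) changes by a factor of at most $(1+3^{-b})/(1-3^{-b})$ in either direction. Delete the pairs of weight zero and round the other weights. There are at most $m$ such steps, and at the end each cell holds at most $M$ pairs.

The $\lambda_i$ come from exact elimination on an $M\times(M+1)$ matrix with entries of $O(b^2)$ bits. This takes time $b^{O(1)}$. The numerator $\omega_i\lambda_{i_0}-\omega_{i_0}\lambda_i$ is a difference of two floating point numbers with $b^{O(1)}$ significant bits. It can be rounded in time $b^{O(1)}$ however far apart their exponents are. It is also an integer multiple of the last place of the smaller weight, so each step widens the range of exponents by at most $b^{O(1)}$. □

The factor $r^{K-1}$ is necessary, with no hypothesis from complexity theory and whatever form the summary takes.

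**Lemma 4** *Fix $K\ge2$. Any encoding of the lists in Lemma 3 that determines (6) within a factor of $2$ for every positive $c$ needs $\Omega(r^{K-1})$ bits in the worst case.*

**Proof** Let $\Lambda$ be a large constant and $R=\lfloor r/(K\log_2\Lambda)\rfloor$. For a set $F\subseteq\{0,\dots,R-1\}^{K-1}$, list the vectors $v(z)=\Lambda^{\hat\sigma(z)}$ for $\sigma\in F$, each with weight $1$. Their coordinate ratios are at most $2^r$. Take $c(z)=\Lambda^{-\hat\tau(z)}$.

If $\tau\in F$, then (6) is at least $1/K$. Otherwise the largest coordinate $t$ of each $\hat\sigma-\hat\tau$ is at least $1$, and at most $(Kt+1)^{K-1}$ vectors have a given $t$. So (6) is at most

$$\sum_{t\ge1}(Kt+1)^{K-1}\Lambda^{-t}<\frac1{4K}.$$

Thus the encoding determines $F$, and there are $2^{R^{K-1}}$ such sets. □

## 6 Chain graphs of bounded width

The algorithm alternates merging with Lemma 3. A chain graph is *singly connected* if it is a forest when directions are ignored.

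**Theorem 4** *Fix $k\ge2$ and $w\ge1$, and let $0<\epsilon<1$. Consider chain graphs with positive potentials, at most $k$ values per variable and width at most $w$. Then $p(q\mid e)$ can be computed deterministically within a factor $1\pm\epsilon$ in time*

$$L^{\alpha}\,\big(\log(L/\epsilon)\big)^{O(1)},$$

*where the implied constants depend on $k$ and $w$, and*

*(a) $\alpha=2k^{w+1}-1$ in general;*

*(b) $\alpha=2(k-1)$ for singly connected graphs with one potential for each undirected arc and at most one other for each node together with its parents;*

*(c) $\alpha=k^w-1$ for combs of thickness $w$.*

**Proof** It suffices to compute $p(e)$ and $p(q,e)$ within a factor $\exp(\pm\epsilon/4)$. Start with the initial messages and merge two at a time. The order is given below, and keeps all boundaries of bounded size. After each merge, apply Lemma 3 separately for each $\beta$. When one message remains, its boundaries are empty, and the output is $\sum\omega/v$.

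*Sizes.* Let $K(A)$ be the number of joint values of $S(A)$, and put

$$r(A)=1+\sum\{\ell_j: j\in A,\ S_j\cap S(A)\ne\emptyset\}.$$

By induction, each vector in the message for $A$ is a multiple of

$$\sum\prod_{j\in A}h_j(x,y)$$

for some $x$, up to a factor $\exp(\pm O(L2^{-b}))$ in each coordinate. The sum is over the shadow variables of $A$ outside $S(A)$. Changing $y$ on $S(A)$ affects only the tables counted in $r(A)$. By positivity, it changes table $j$ by a factor of at most $2^{\ell_j}$. For the $b$ chosen next, the coordinate ratios are therefore at most $2^{r(A)}$. So a shortened message has

$$O\big((r(A)\,b)^{K(A)-1}\big) \tag{8}$$

triples. An initial message has $O(1)$.

*Precision.* By (8), the total number of triples created is $Q\le(Lb)^{O(1)}$. A merge only adds and multiplies positive numbers, so its rounding has relative error $O(2^{-b})$. By Lemmas 2 and 3, the output is correct within a factor $\exp(\pm O(Q2^{-b}))$. Taking $b$ to be a large constant times $\log(2L/\epsilon)$ is enough.

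A merge adds the exponents of weights, a normalization shifts them by $O(L)$, and an elimination step widens their range by $b^{O(1)}$. All exponents thus have magnitude $(Lb)^{O(1)}$, and so have $O(b)$ bits. The running time is $(L+Q)\,b^{O(1)}$. It remains to choose the order and bound $Q$. Powers of $b$ are omitted from here on.

*(a)* Find a tree decomposition of width $w$ in linear time (Bodlaender, 1996), and attach each table to a bag containing its scope. Working upwards, merge the tables at a bag and the messages from its children one at a time. Every boundary formed lies in that bag, so $K(A)\le k^{w+1}$. There are at most $L$ merges, each of two lists of length $O(L^{k^{w+1}-1})$.

*(b)* The bipartite graph joining tables to their variables is a forest. Root each of its trees at a variable. Let $A_j$ consist of table $j$ and all tables below it, and let $A_x$ consist of all tables below variable $x$. Build $A_x$ by adding the sets $A_j$ of its children one at a time. Build $A_j$ from $\{j\}$ by adding the sets $A_x$ of its children one at a time.

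Each stage of $A_x$ has shadow boundary within $\{x\}$, so its list has length $O(L^{k-1})$. Each stage of $A_j$ has shadow boundary within $S_j$, and has $r\le1+\ell_j$. The set $S_j$ has two variables only when $j$ is the potential of an undirected arc, and then the first merge removes one. So every stage of $A_j$ has a list of length $O(\ell_j^{k-1})$. The stages of $A_j$ take part in $O(1)$ merges. Hence

$$Q=O\Big(L^{k-1}\sum_j\ell_j^{k-1}\Big)=O(L^{2(k-1)}).$$

The messages of different trees have at most one triple each, and are merged last.

*(c)* Add one table at a time from left to right: first $p(a_i)$, then $f_i$, then the $w$ arcs to the next layer. Each prefix $A$ has at most $w$ shadow boundary variables, and each variable stays there for $O(w)$ steps. So $\sum_Ar(A)=O(L)$. One side of every merge has $O(1)$ triples. By (8),

$$Q=O\Big(\sum_A r(A)^{k^w-1}\Big)=O(L^{k^w-1}).$$

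□

Under SETH, Theorem 2 shows that the exponent in (c) is optimal whenever $k^w\ge3$. In the remaining case, the binary comb, the algorithm is nearly linear. For all binary chain graphs of width $w\ge2$, the best exponent lies between $2^w-1$ and $2^{w+2}-1$.

The proof of (c) also gives time $n\ell^{k^w-1}\,\mathrm{polylog}(L/\epsilon)$ when every table has at most $\ell$ bits. This is why the hard combs need long entries.

## 7 Chain graphs with plates

A plate of cardinality $N$ stands for $N$ copies of its contents, which share the nodes outside it. To learn an undirected network, place it in a plate and make the parameters of its potentials its parents. Buntine (1995) represents the weights of a Boltzmann machine as parents in this way. The expanded graph can have large width even when the network is a path, so Theorem 4 does not apply directly. All the copies have the same normalizing term, however, and that is enough.

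**Theorem 5** *Fix $k$ and $w$. Let a plate of cardinality $N$ contain an undirected component whose variables have at most $k$ values. Let its potentials be positive tables $f_j(S_j,\theta_j)$, where the scopes $S_j$ have width at most $w$. Let the $\theta_j$ be distinct, independent variables outside the plate, with rational priors on finite domains of any size. Given $N$ complete cases, listed in the input, the probability of the data and each posterior $p(\theta_j\mid data)$ can be computed within a factor $1\pm\epsilon$ in time polynomial in $L$ and $\log(1/\epsilon)$.*

**Proof** Let $g_j(\theta_j)$ be $p(\theta_j)$ times the product of $f_j$ over the cases. Then

$$p(data)=\sum_\theta\frac{\prod_jg_j(\theta_j)}{\big(\sum_y\prod_jf_j(y,\theta_j)\big)^N}.$$

This is Equation (4) with $C_j=\{\theta_j\}$ and the denominator raised to the power $N$. The boundaries $B(A)$ are empty, and an initial message has at most $L$ triples. Merge along a tree decomposition for the $S_j$, as in Theorem 4(a).

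Raise the denominators in (5) and (6) to the power $N$ as well. Lemma 2 is unaffected. In Lemma 3, divide $\omega$ by $v(1)^N$, and note that rounding errors are multiplied by at most $N$. In place of (7), use the Taylor polynomial of $(1+s)^{-N}$ of degree less than $b$. The $i$th coefficient has magnitude at most $2^{N+i-1}$, and $(1+s)^{-N}\ge(3/4)^N$ for $|s|\le\frac13$. The relative error is therefore at most

$$2\,(8/3)^N(2/3)^b .$$

A large constant times $N+\log(L/\epsilon)$ is a sufficient value of $b$. Since $N\le L$, the time $(Lb)^{O(1)}$ is polynomial. For a posterior, repeat the calculation with $\theta_j$ fixed and divide. □

The combs of Lemma 1 are instances with $N=1$, in which the potentials between layers have one-valued parameters. So under SETH the degree of this polynomial must also grow with $k^w$.

## 8 Conclusion

With bounded domains and positive potentials, a chain graph of bounded width allows inference to any number of digits in polynomial time, however large the cliques of its moral graph. Under SETH, it cannot match the efficiency of its directed and undirected parts. An ordinary message has $k^w$ entries, and for combs that number, less one, becomes the exponent of the running time.

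Two gaps remain. For branching undirected components, the exponent is only located between $k-1$ and $2(k-1)$. Also, the algorithm approximates, so it does not decide whether a posterior equals a threshold exactly. Its logarithmic factors are large, and I make no claim that it is practical as it stands.
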